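# FASTER APPROXIMATE DENSITY-BASED CLUSTERING FOR ARBITRARY THRESHOLDS AND WEIGHTS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-based clustering groups $n$ points according to whether their $\delta$-neighborhoods contain at least $\tau$ points. For the $\epsilon$-fuzzy Euclidean distance in $\mathbb{R}^d$, Chen, Smid, and Xu solved this problem in $O(n\log n+n(1/\epsilon)^{d-1})$ time for arbitrary $\tau$. Known techniques bring the exponent down to about $(d-1)/2$. We show that this square-root bound can be beaten in every fixed dimension $d\ge2$. There is an absolute constant $c>0$ such that the problem can be solved deterministically on a real RAM in
$$O\big(n\log n+n(1/\epsilon)^{(1/2-c)(d-1)}\big)$$
time and $O(n)$ space, for any threshold and any real point weights. In the plane, the time is $O(n\log n+n/\epsilon^{1/2-c})$. The algorithm turns the work near the neighborhood boundaries into many sparse convolutions with a single discrete paraboloid, and evaluates them together using matrix non-rigidity and rectangular matrix multiplication. The constant $c$ is extremely small, and the result is a theoretical one.

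*Keywords*: Density-based clustering; approximation algorithms; approximate range counting; sparse convolution; matrix rigidity.

## 1. Introduction

Spatial data sets, such as images, maps, and astronomical catalogs, often consist of crowded regions of irregular shape separated by thinly populated areas. Density-based clustering [11] recovers such regions without being told their number or shape. Its main computational cost is measuring the amount of data near each input point.

We study the approximate version of this problem considered by Chen, Smid, and Xu [8]. The input is a set $S$ of $n$ points in $\mathbb{R}^d$, for a constant $d\ge2$, with weights $w:S\to\mathbb{R}$, a radius $\delta>0$, a threshold $\tau$, and an accuracy $0<\epsilon<1$. Distances are Euclidean.

(1) A symmetric relation $\sim$ on $S$ is *$\epsilon$-fuzzy* if $p\sim q$ whenever $|p-q|\le(1-\epsilon)\delta$, and $p\not\sim q$ whenever $|p-q|>(1+\epsilon)\delta$. In particular, $p\sim p$.

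(2) A point $p$ is *dense* if $\sum_{q\sim p}w(q)\ge\tau$.

(3) The graph $G$ on $S$ joins distinct points $p$ and $q$ if $p\sim q$ and at least one of them is dense.

(4) The *clusters* are the components of $G$ that contain a dense point. The remaining points are *noise*.

(5) The *$\epsilon$-fuzzy density-based clustering (DBC) problem* asks for the clusters and the noise of some $\epsilon$-fuzzy relation.

Unit weights give the DBC problem of [8], and general weights give its weighted version. We insist that one relation be used for both density and connectivity, which is slightly more than [8] requires.

Using the approximate range searching of Arya and Mount [5], Chen, Smid, and Xu obtained the time bound $O(n\log n+n(1/\epsilon)^{d-1})$ for every $\tau$. Much of the later work treats $\tau$ as a constant and uses unit weights. The dense points can then be found with a grid, and only connectivity is costly. In that setting, Gan and Tao [13] obtained $O(n/\epsilon^{d-1})$ expected time. De Berg, Gunawan, and Roeloffzen [6] gave an exact $O(n\log n)$ time algorithm in the plane, and an approximation algorithm whose exponent of $1/\epsilon$ is about $d/3$. For the underlying approximate bichromatic closest pair problem, an exponent of about $d/4$ is known [3,7]. These bounds do not cover large thresholds, for which the grid spends $O(n\tau)$ time finding the dense points.

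For arbitrary thresholds, the relevant tool is approximate range counting. Arya, Malamatos, and Mount [4] gave a structure with construction time about $n\gamma^d$ and query time about $(1/(\epsilon\gamma))^{d-1}$. Balancing these over $n$ queries gives the exponent $d(d-1)/(2d-1)$, which is $2/3$ for $d=2$ and $6/5$ for $d=3$. In the plane, the $O(kn\log n)$ time algorithm of [8] for regular $k$-gons gives the exponent $1/2$, by taking $k=\Theta(1/\sqrt\epsilon)$.

More generally, the exponent $(d-1)/2$ is implicit in standard methods. For $m$ points in a region of diameter $O(\delta)$, exact range searching takes about $m^{2d/(d+1)}$ time, while rounding to a grid and applying the fast Fourier transform (FFT) takes about $(1/\epsilon)^d$. The smaller of the two is at most $m(1/\epsilon)^{(d-1)/2}$, with equality at $m=(1/\epsilon)^{(d+1)/2}$. We call this the *square-root bound*. We know of no published algorithm that beats it by a power of $1/\epsilon$ for arbitrary thresholds.

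We prove the following for the $\epsilon$-fuzzy DBC problem in every fixed dimension $d\ge2$, with arbitrary threshold and real weights. Both algorithms are deterministic, run on a real RAM, and use $O(n)$ space.

- Our main result is an $O(n\log n+n(1/\epsilon)^{(1/2-c)(d-1)})$ time algorithm, where $c>0$ is independent of $d$ (Theorem 1). This more than halves the exponent in Theorem 1(3) of [8], and it is below the square-root bound in every dimension, including $d=2$ and $d=3$.
- A simple variant, using only sorting, prefix sums, and tables of constant size, takes $O(n\log n+n(1/\epsilon)^{(d-1)/2}\log(2/\epsilon))$ time (Theorem 2).

We do not improve the bounds above for constant $\tau$ with unit weights, nor the worst-case bounds for exact clustering.

Our main step is a geometric reduction. It cuts the pairs of points at distance close to $\delta$ into many small subproblems that all have *the same* convolution kernel. The reduction costs no more than the square-root rate, so any polynomial saving on the subproblems survives. The saving comes from exact range searching on subproblems with few points, and from processing the others in batches.

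Several ingredients are borrowed. The grid used for connectivity follows [6,13]. Cells of size about $\sqrt\epsilon$ go back to Dudley [9], and mapping a thin cap to a standard paraboloid is the parabolic rescaling of harmonic analysis. Fischer, Jin, Polak, and Uznański [12] recently showed, for a problem in string matching, that non-rigidity and rectangular matrix multiplication speed up batches of sparse convolutions. Our batching step is a version of their result with a larger setup cost, and we claim no novelty for it. To keep the paper self-contained, we derive the version we need from theorems of Dvir and Liu [10] and of Lotti and Romani [14].

Section 2 reduces clustering to the computation of neighborhood sums. Section 3 computes these sums and proves the main theorem. Section 4 gives the simple variant and discusses the bounds.

## 2. Key Ideas and Outline of the Algorithm

We use a real RAM with arithmetic, comparisons, square roots, and finitely many built-in constants. A complex number is stored as two reals. The constants in $O(\cdot)$ depend only on $d$.

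We scale so that $\delta=1$. We may assume $\epsilon\le1/16$, since decreasing $\epsilon$ only strengthens the requirement. We may also assume $S\subseteq[0,2n]^d$. To arrange this, sort the points along each axis, shrink every gap longer than $2$ to length $2$, and translate. Each distance is either unchanged, or at least $2$ both before and after. All floors below can therefore be computed by binary search.

Given a relation $\sim$ and a function $u:S\to\mathbb{R}$, the *neighborhood sums* of $u$ are the $n$ numbers
$$u^*(q)=\sum_{p\sim q}u(p),\qquad q\in S.$$
Our algorithm accesses the relation only through such sums. It needs neither range reporting nor deletions, which leaves us free to compute the sums algebraically.

Partition $\mathbb{R}^d$ into half-open *boxes* of side $1/(2d)$, indexed by $\mathbb{Z}^d$. The *color* of a box is its index modulo $8d$, so there are $(8d)^d$ colors. The algorithm is as follows.

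(1) Compute $w^*$ and mark the dense points.

(2) In each box that contains a dense point, choose one dense point as its *representative*.

(3) Start with an edgeless graph $G'$ on $S$. For each color, do the following:

&emsp;(a) Let $u$ be the indicator function of the dense points in boxes of this color, and compute $u^*$.

&emsp;(b) For each $q$ with $u^*(q)>0$, take the box of this color whose index differs from that of $q$'s box by at most $3d$ in every coordinate. Join $q$ to its representative in $G'$.

(4) Report the components of $G'$ that contain a dense point as clusters, and all other points as noise.

We first check that Step 3(b) is well defined. If $p\sim q$, the indices of their boxes differ by at most $2d(1+\epsilon)+1\le3d$ in every coordinate. Since $6d<8d$, at most one box of each color lies in this range. So if $u^*(q)>0$, the box in Step 3(b) exists, is unique, and contains all the dense points counted by $u^*(q)$.

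Next we compare $G$ and $G'$. Let $pq$ be an edge of $G$ with $p$ dense. As $p\sim p$ and $p\sim q$, both points are joined in $G'$ to the representative of $p$'s box. Conversely, suppose Step 3(b) joins $q$ to a representative $r$. Then the box of $r$ contains a dense point $p\sim q$. A box has diameter less than $1/2$, so $p\sim r$, and hence $q$ and $r$ are connected in $G$.

Thus the two graphs have the same components. Since $G'$ has $O(n)$ edges and a box can be looked up in $O(\log n)$ time, we have proved the next lemma.

**Lemma 1.** *The clusters and noise of an $\epsilon$-fuzzy relation can be found from the neighborhood sums of $O(1)$ functions, with $O(n\log n)$ additional time and $O(n)$ additional space.*

## 3. Efficient Computation of the Neighborhood Sums

We first define a suitable fuzzy relation and reduce its neighborhood sums to small tasks. We then show how to solve many tasks at once.

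### 3.1. *Choosing the Fuzzy Relation*

Let $M$ be an integer with $1\le M\le2/\sqrt\epsilon$, to be fixed later. Put
$$h=\frac1{\big\lceil\sqrt{4d/(M\epsilon)}\,\big\rceil},\qquad \lambda=\sqrt d\,h.$$
Then $1/h=O((M\epsilon)^{-1/2})$, and
$$\lambda^2=dh^2\le M\epsilon/4\le\sqrt\epsilon/2\le1/8.\tag{1}$$

For $a\in h\mathbb{Z}^d$, *cell $a$* is the cube $a+[0,h)^d$. If $p$ is in cell $a$ and $q$ is in cell $b$, then
$$|(p-q)-(a-b)|\le\lambda.\tag{2}$$
We call the pair of cells *inner* if $|a-b|\le1-\lambda$, *outer* if $|a-b|>1+\lambda$, and a *boundary pair* otherwise. A cell forms an inner pair with itself. We set $p\sim q$ for inner pairs and $p\not\sim q$ for outer pairs.

Now consider a boundary pair, named so that $a$ precedes $b$ lexicographically. Let $\zeta=(a-b)/|a-b|$. Choose an orthonormal basis of $\zeta^\perp$ by a fixed rule, and let $\pi:\mathbb{R}^d\to\mathbb{R}^{d-1}$ be the orthogonal projection onto $\zeta^\perp$, written in this basis. For this pair, we give each point $p$ of cell $a$ and each point $q$ of cell $b$ a *label* in $\mathbb{Z}^{d-1}\times\mathbb{Z}$:
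$$\ell(p)=\left(\Big\lfloor\frac{M}{h}\,\pi(p-a)\Big\rfloor,\ \Big\lfloor\frac{2M}{h^2}\big(\langle\zeta,p-b\rangle-1\big)\Big\rfloor\right),$$
$$\ell(q)=\left(\Big\lfloor\frac{M}{h}\,\pi(q-b)\Big\rfloor,\ \Big\lfloor\frac{2M}{h^2}\langle\zeta,q-b\rangle\Big\rfloor\right).$$
Floors are taken coordinatewise. We set $p\sim q$, and also $q\sim p$, exactly when $\ell(p)-\ell(q)$ lies in the discrete solid paraboloid
$$\Pi=\{(\xi,s)\in\mathbb{Z}^{d-1}\times\mathbb{Z}:\ |\xi|^2+Ms\le0\}.$$
The labels depend on the pair of cells, but $\Pi$ does not.

**Lemma 2.** *The relation $\sim$ is $\epsilon$-fuzzy. Moreover, every label difference $(\xi,s)=\ell(p)-\ell(q)$ in a boundary pair satisfies $|\xi|^2\le4dM^2$.*

**Proof.** The relation is symmetric by definition, and (2) settles inner and outer pairs. For a boundary pair, put $\alpha=\langle\zeta,p-q\rangle$ and $\beta=|\pi(p-q)|$, so that $|p-q|^2=\alpha^2+\beta^2$. Since $\pi(a-b)=0$, inequalities (1) and (2) give $\beta\le\lambda$ and $\alpha>1-2\lambda>0$.

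A difference of two floors is within $1$ of the difference of their arguments. Hence
$$\big|s-2M(\alpha-1)/h^2\big|\le1,\qquad \big||\xi|-M\beta/h\big|\le\sqrt d.$$
As $M\beta/h\le\sqrt d\,M$, we get $|\xi|\le2\sqrt d\,M$, which is the second claim. It also follows that $\big||\xi|^2-M^2\beta^2/h^2\big|\le3dM$. Therefore
$$\left|\frac{h^2}{2M^2}\big(|\xi|^2+Ms\big)-\Big(\alpha-1+\frac{\beta^2}2\Big)\right|\le\frac{(3d+1)h^2}{2M}\le\frac{2dh^2}{M}\le\frac\epsilon2.\tag{3}$$

The planar vector $(1-\beta^2/2,\ \beta)$ has length $\sqrt{1+\beta^4/4}$. This lies in $[1,1+\epsilon/32]$, because $\beta^4\le\epsilon/4$ by (1).

If $p\sim q$, then (3) gives $0<\alpha\le1-\beta^2/2+\epsilon/2$. By the triangle inequality, $|p-q|\le1+\epsilon/32+\epsilon/2<1+\epsilon$.

If $p\not\sim q$, then (3) gives $\alpha+\epsilon/2>1-\beta^2/2>0$. So the vector $(\alpha+\epsilon/2,\ \beta)$ has length greater than $1$, and $|p-q|>1-\epsilon/2$. □

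### 3.2. *Reduction to Tasks with a Common Kernel*

Let $H=4dM$. A *task* consists of a list $X$ of *sources* and a list $Y$ of *targets*, all in $\{0,\dots,2H-1\}^d$, with repetitions allowed. Each source has a real value. For each target $y$, we must compute the total value of the sources $x$ with $x-y\in\Pi$. The *size* of the task is $|X|+|Y|$.

**Lemma 3.** *Computing the neighborhood sums of any function $u$ reduces to solving tasks of total size $O(n(M\epsilon)^{-(d-1)/2})$. The reduction takes*
$$O\big(n\log n+n(M\epsilon)^{-(d-1)/2}\log(1/\epsilon)\big)$$
*time. It generates the tasks one at a time in $O(n)$ space, and they may be solved in any order.*

**Proof.** We keep an accumulator for each $u^*(q)$.

*Locating cells.* Since $1/h$ is an integer, each cell lies in one unit cube of the integer grid. Group the points by unit cube and then by cell. Link each nonempty unit cube to the $O(1)$ nonempty unit cubes within distance $2$. In each unit cube, store the nonempty cells in lexicographic order, with prefix sums of their total $u$-values. This takes $O(n\log n+n\log(1/\epsilon))$ time. Each of these arrays has length at most $h^{-d}$, so it can be searched in $O(\log(1/\epsilon))$ time.

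*Inner pairs.* A *column* is the set of cells with given first $d-1$ coordinates. For a nonempty cell $b$, only $O(h^{1-d})$ columns contain inner or boundary partners of $b$. In each column, the inner partners form an interval and the boundary partners form at most two intervals. These intervals meet $O(1)$ unit cubes. With $O(1)$ binary searches per column, we therefore obtain the total value of the inner partners and locate the nonempty boundary partners. We add the total over all columns to the accumulator of each point of cell $b$.

Each cell has $O(h^{1-d})$ boundary partners, because these cells lie in a spherical shell with radii $1\pm2\lambda$, whose volume is $O(h)$.

*Boundary pairs.* Fix a boundary pair $(a,b)$ of nonempty cells. We describe the contribution of the points of $a$, as sources, to the points of $b$, as targets. The opposite contribution has the same form once all labels are negated, since
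$$(-\ell(q))-(-\ell(p))=\ell(p)-\ell(q).$$

The entries of the labels are integers of absolute value $O(1/\epsilon)$. So the labels can be computed, and sorted by last coordinate using a search tree on the distinct keys, in $O(\log(1/\epsilon))$ time per point.

Put a label in *layer $j$* if its last coordinate lies in $[jH,(j+1)H)$. By Lemma 2, a label difference $(\xi,s)$ belongs to $\Pi$ if $s\le-H$. It does not belong to $\Pi$ if $s>0$. Hence a target in layer $j$ is related to all sources in layers at most $j-2$, and to no source in a layer above $j$. One scan with a running sum accounts for the layers at most $j-2$.

For each layer $j$ that contains a target, we form one task from these targets and the sources in layers $j-1$ and $j$. The first $d-1$ coordinates of a label have absolute value at most $\sqrt d\,M+1<H$. Adding $(H,\dots,H,-(j-1)H)$ to all labels of the task therefore moves them into $\{0,\dots,2H-1\}^d$ and preserves their differences. Each target carries a pointer to its accumulator, to which its answer will be added.

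A point occurs in $O(1)$ tasks per boundary pair, and hence in $O(h^{1-d})=O((M\epsilon)^{-(d-1)/2})$ tasks altogether. This gives the size and time bounds. Processing one boundary pair at a time gives the space bound. □

### 3.3. *Compressing the Kernel*

A task will be encoded as a product of a Hankel matrix with a sparse vector. To compress that matrix, we use the following theorem.

**Fact 1** (Dvir and Liu [10], Definition 1.3 and Theorem 1.10 of the arXiv version). *There are constants $c_1,c_2>0$ with the following property. For every $\theta>0$ and all sufficiently large $\mu$, the Fourier matrix $F=(\omega^{xy})_{0\le x,y<\mu}$, where $\omega=\exp(2\pi i/\mu)$, can be turned into a complex matrix of rank at most $\mu/\exp(\theta^{c_1}(\log\mu)^{c_2})$ by changing at most $\mu^\theta$ entries in each row and column.*

Apply this with $\theta=1/40$. We fix, once and for all, a power of two $\mu\ge2^{120}$ and a decomposition
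$$F=Z+UV.\tag{4}$$
Here $Z$ has at most $\mu^{1/40}$ nonzero entries in each row and column, $U$ is $\mu\times r$, $V$ is $r\times\mu$, and $r=\mu/2^{120}$. These matrices are constants of the program and do not depend on $d$. Put
$$\kappa=\frac1{2\log_2(\mu/2)}<\frac15.$$

The next proof expands a Kronecker power, in the spirit of [1,2], and then uses the diagonalization argument of [10]. For our purpose, the outer factors of the low-rank part must be sparse as well. Transposes are taken without conjugation.

**Lemma 4.** *Let $A=(g(x+y))_{0\le x,y<N}$ be a Hankel matrix. In $O(N^6)$ time, we can compute a decomposition*
$$A=E+W^{T}KW,$$
*where $K$ is a square matrix of order $R=O(N^{1-2\kappa})$, and every row of $E$ and every column of $W$ has $O(N^{1/5})$ nonzero entries.*

**Proof.** Let $k=40t$, where $t$ is the least positive integer with $(\mu/2)^k\ge N$. Then $(\mu/2)^k=O(N)$.

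For $0\le x<N$, let $\bar x\in\mathbb{Z}_\mu^k$ be the vector of digits of $x$ in base $\mu/2$. Two digits sum to less than $\mu$, so $\bar x+\bar y$ determines $x+y$. Thus $g(x+y)=\bar g(\bar x+\bar y)$ for some function $\bar g$ on $\mathbb{Z}_\mu^k$. Write its Fourier expansion as $\bar g(z)=\sum_f D_f\,\omega^{\langle f,z\rangle}$, and put $D=\operatorname{diag}(D_f)$ and $\Phi=F^{\otimes k}$. Then $A$ is the submatrix of $\Phi^TD\Phi$ on the rows and columns $\bar x$. It suffices to decompose $\Phi^TD\Phi$ and then restrict to these indices.

Expand $\Phi=(Z+UV)^{\otimes k}$ into $2^k$ terms. Let $\Sigma$ be the sum of the terms that have fewer than $t$ factors $UV$. Each such term has at most $\mu^t\mu^{k/40}=\mu^{2t}$ nonzero entries per row and column. So $\Sigma$ has at most $2^k\mu^{2t}$.

In each remaining term $T$, select $t$ positions that carry $UV$, and write $T=U_TK_TV_T$ with the following Kronecker products.

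- $U_T$ has $U$ at the selected positions and the identity $I_\mu$ elsewhere.
- $V_T$ has $V$ at the selected positions and $I_\mu$ elsewhere.
- $K_T$ has $I_r$ at the selected positions and the factors of $T$ elsewhere.

The order of $K_T$ is $r^t\mu^{k-t}=\mu^k/2^{120t}=(\mu/8)^k$. Each row of $U_T$ and each column of $V_T$ has at most $\mu^t$ nonzero entries.

Place the matrices $U_T$ side by side to form $\hat U$, stack the $V_T$ to form $\hat V$, and let $\hat K$ be block diagonal with blocks $K_T$. Then
$$\Phi=\Sigma+\hat U\hat K\hat V.$$
The order of $\hat K$ is at most $(\mu/4)^k$. Each row of $\hat U$ and each column of $\hat V$ has at most $2^k\mu^t$ nonzero entries. Multiplying out gives $\Phi^TD\Phi=E+W^TKW$, with
$$E=\Sigma^TD\Sigma,\qquad
W=\begin{pmatrix}\hat V\\ \hat U^TD\Sigma\end{pmatrix},\qquad
K=\begin{pmatrix}\hat K^T\hat U^TD\hat U\hat K&\hat K^T\\ \hat K&0\end{pmatrix}.$$

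A row of $E$ has at most $4^k\mu^{4t}$ nonzero entries. A column of $W$ has at most $2^k\mu^t+4^k\mu^{3t}\le4^k\mu^{4t}$. Since $\mu\ge2^{22}$,
$$4^k\mu^{4t}=(4\mu^{1/10})^k\le(\mu/2)^{k/5}=O(N^{1/5}).$$
The order of $K$ is at most $2(\mu/4)^k=2(\mu/2)^{k(1-2\kappa)}=O(N^{1-2\kappa})$.

Finally, all matrices involved have $O(\mu^k)=O(N^2)$ rows and columns, and $2^k=O(N)$. Forming the $2^k$ terms entry by entry and performing $O(1)$ schoolbook matrix products takes $O(N^6)$ time. □

### 3.4. *Solving the Tasks*

The matrix $K$ may be dense, but it will be the same for all tasks. We can therefore apply it to many vectors with one matrix product. We need two more known results.

**Fact 2** (Lotti and Romani [14]). *For every $\eta>0$, there is an integer $L\ge1$ such that an $R\times R$ matrix can be multiplied by an $R\times R^L$ matrix with $O(R^{L+1+\eta})$ arithmetic operations.*

This is often stated with the long dimension in the middle. The exponent is invariant under permuting the three dimensions.

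**Fact 3** (Matoušek [15]). *For fixed $d\ge2$ and $\nu>0$, given at most $m$ weighted points and at most $m$ half-spaces in $\mathbb{R}^d$, the total weight in each half-space can be computed deterministically in $O(m^{2d/(d+1)+\nu})$ time overall.*

This is the trade-off of [15] for simplex range searching, with storage $m^{2d/(d+1)}$.

Let $L$ be the integer given by Fact 2 for $\eta=\kappa$, and put $C=\max\{6,L+2\}$. Both $\kappa$ and $C$ are absolute constants.

**Lemma 5.** *A sequence of tasks of total size $m^*$ can be solved in*
$$O\big(m^*M^{(1-\kappa/2)(d-1)/2}+M^{Cd}\big)$$
*time, using $O(M^{Cd})$ space in addition to the task currently being read.*

**Proof.** Let $N=(4H)^d=\Theta(M^d)$. Encode a source $x$ and a target $y$ by the integers
$$\sum_{i=1}^dx_i(4H)^{i-1}\qquad\text{and}\qquad\sum_{i=1}^d(2H-y_i)(4H)^{i-1},$$
respectively. Both lie in $[0,N)$. Their sum has the base-$4H$ digits $x_i-y_i+2H\in[1,4H-1]$, so it determines whether $x-y\in\Pi$.

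Hence one $N\times N$ Hankel matrix $A$, with entries in $\{0,1\}$, serves all tasks. A task asks for $|Y|$ entries of $Av$, where $v$ holds the total source value at each code and has at most $|X|$ nonzero entries. We compute $A$ and its decomposition from Lemma 4 once.

Put
$$m_0=N^{(1-\kappa)(d+1)/(2d)},\qquad Q=N^{(1-\kappa)(d-1)/(2d)}.$$
Then $m_0^{(d-1)/(d+1)}=Q$ and $N^{1-\kappa}/m_0=Q$. Also $Q\ge N^{1/5}$, because $d\ge2$ and $\kappa<1/5$. We treat a task according to its size $m$.

*Case 1: $m\le m_0$.* For a source $(\xi,s)$ and a target $(\xi',s')$, the condition $(\xi-\xi',s-s')\in\Pi$ reads
$$\big(|\xi|^2+Ms\big)-2\langle\xi,\xi'\rangle\le Ms'-|\xi'|^2.$$
This says that the point $(\xi,\ |\xi|^2+Ms)\in\mathbb{R}^d$ lies in a half-space determined by the target. We merge equal sources and apply Fact 3. Since $m\le m_0\le N$, the time is $O(mQN^\nu)$.

*Case 2: $m_0<m\le N^2$.* We collect these tasks in batches of $R^L$, padding the last batch with zero vectors. Each batch is processed in three steps.

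(a) For each task, compute $Wv$ by combining the columns of $W$ at its source codes. This takes $O(R+mN^{1/5})$ time per task.

(b) Multiply $K$ by the $R\times R^L$ matrix whose columns are the vectors $Wv$. By Fact 2, the time per column is $O(R^{1+\kappa})=O(N^{(1-2\kappa)(1+\kappa)})=O(N^{1-\kappa})$.

(c) For each task and each of its target codes $y$, compute
$$(Av)_y=(Ev)_y+\sum_j W_{jy}\,(KWv)_j.$$
To evaluate $(Ev)_y$, we write $v$ into a shared array of length $N$, and erase the written entries after the task. By the sparsity of $E$ and $W$, this step takes $O(mN^{1/5})$ time per task.

A task thus costs $O(mN^{1/5}+N^{1-\kappa})$, which is $O(mQ)$ because $m>m_0$. The padding costs $O(N^{L+2})$ time, and a batch needs $O(N^{L+2})$ space.

*Case 3: $m>N^2$.* We form $v$ and compute $Av$ directly, in $O(m+N^2)=O(m)$ time.

Choose $\nu=\kappa(d-1)/(4d)$. In all three cases, the time per unit of size is
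$$O(QN^\nu)=O\big(N^{(1-\kappa/2)(d-1)/(2d)}\big)=O\big(M^{(1-\kappa/2)(d-1)/2}\big).$$
The setup time, the padding time, and the working space are all $O(N^C)=O(M^{Cd})$. □

### 3.5. *The Overall Time Bound*

It remains to choose $M$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $d\ge2$. For $n$ points in $\mathbb{R}^d$ with real weights, any $\delta>0$, any threshold $\tau$, and any $0<\epsilon<1$, the Euclidean $\epsilon$-fuzzy DBC problem can be solved deterministically on a real RAM in*
$$O\big(n\log n+n(1/\epsilon)^{(1/2-c)(d-1)}\big)$$
*time and $O(n)$ space. The hidden constants depend only on $d$.*

**Proof.** Put $c=\kappa/(40C)$, so that $1/2-c>1/5$. By Lemma 1, it suffices to compute neighborhood sums for one fixed $\epsilon$-fuzzy relation within the stated bounds.

If $n\le(1/\epsilon)^{(d-1)/5}$, use the exact relation $|p-q|\le1$ and examine all pairs. This takes $O(n)$ space and $O(n^2)=O(n(1/\epsilon)^{(d-1)/5})$ time.

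Otherwise, let $M=\lceil(1/\epsilon)^{1/(10C)}\rceil$, which is at most $2/\sqrt\epsilon$. Use the relation of Section 3.1. It is $\epsilon$-fuzzy by Lemma 2, and it does not depend on the function being summed. Since $d/10\le(d-1)/5$,
$$M^{Cd}=O\big((1/\epsilon)^{d/10}\big)=O(n).$$
Lemmas 3 and 5 therefore compute the sums in $O(n)$ space and in time
$$O\Big(n\log n+n(M\epsilon)^{-(d-1)/2}\big(\log(1/\epsilon)+M^{(1-\kappa/2)(d-1)/2}\big)\Big).$$
The power of $M$ dominates $\log(1/\epsilon)$. So the second term is
$$O\big(n(1/\epsilon)^{(d-1)/2}M^{-\kappa(d-1)/4}\big)=O\big(n(1/\epsilon)^{(1/2-c)(d-1)}\big).\qquad\square$$

## 4. A Simplified Algorithm and Discussion

### 4.1. *Avoiding Matrix Multiplication*

The constants $\mu$ and $L$ make the algorithm of Theorem 1 unsuitable for implementation. The geometric reduction can be used without them.

Take $M=1$. The labels of a task then come from a set of constant size, so we can total the source values by label and answer each target in constant time. Every task is solved in time linear in its size, and Facts 1–3 are not needed. Lemmas 1–3 give the following result.

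**Theorem 2.** *For every fixed $d\ge2$, the Euclidean $\epsilon$-fuzzy DBC problem with arbitrary threshold and real weights can be solved deterministically on a real RAM in $O(n\log n+n(1/\epsilon)^{(d-1)/2}\log(2/\epsilon))$ time and $O(n)$ space, without fast matrix multiplication, Fourier transforms, or simplex range searching.*

### 4.2. *Discussion of the Bounds*

The proof of Theorem 1 also applies to off-line range searching. For $n$ weighted points and $n$ congruent balls in $\mathbb{R}^d$, it computes an $\epsilon$-fuzzy range sum for every ball within the same bounds. We simply add the centers of the balls as points of weight zero.

If no distance between input points lies in $((1-\epsilon)\delta,(1+\epsilon)\delta]$, the fuzzy relation is unique and the output is the exact clustering. Suppose this separation holds with $\epsilon=n^{-2/(d+1)}$, the accuracy at which the square-root bound reaches the $n^{2d/(d+1)}$ cost of exact range searching. Then Theorem 1 finds the exact clustering in
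$$O\big(n^{2d/(d+1)-2c(d-1)/(d+1)}\big)$$
time, which is $O(n^{4/3-2c/3})$ in the plane. Without the separation assumption, we obtain no such exact bound.

We have not implemented either algorithm or tried to optimize $c$. Theorem 1 shows that the best exponent of $1/\epsilon$ for arbitrary thresholds and weights is strictly less than $(d-1)/2$ for every $d\ge2$. Determining it remains open, even in the plane.
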